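\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{df}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{exa}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Aw}{\mathscr{A}}
\newcommand{\Bw}{\mathscr{B}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\Sp}{\mathbf{ALPC}^{+}}
\newcommand{\Si}{\mathbf{ALPC}^{\infty}}

\begin{document}
\title{Strong Completeness for Nested and Common Explicit Knowledge\\ in a Logic of Awareness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent cannot tell two situations apart by a proposition of which she is unaware. Kubono's \textit{Awareness Logic with Partitions and Chains} ($\mathcal{ALPC}$) builds nested explicit knowledge on this idea. It assigns a state of awareness to each of finitely many chains of agents, and its main theorem asserts that a Hilbert system derives all valid formulas.

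We correct and strengthen that theorem, for finitely many agents and a finite or countably infinite vocabulary. We determine exactly when the original system is complete; it is incomplete as soon as one chain properly extends another. We then give an infinitary system that is \textit{strongly} complete for every non-empty set of chains. Over the set of all chains, it also covers \textit{common explicit knowledge}, which was left as future work. Its characteristic rule compares two worlds, and the same rule gives strong completeness for the later logic $\mathcal{AIL}$ of Kubono and Tojo. For the valid formulas of $\mathcal{ALPC}$ and of its extension with common knowledge, we give complete finitary systems and prove the finite model property. The extension is decidable, because chains of linearly bounded length suffice. Finally, with an infinite vocabulary, consequence from decidable sets of premises is $\Pi^1_1$-hard already at modal depth one, and infinitary rules cannot be avoided.
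\end{abstract}

\section{Introduction}

Epistemic logic describes agents who know every consequence of what they know. Logics of awareness, which go back to Fagin and Halpern \cite{FH}, call this ideal knowledge \textit{implicit} and separate it from the \textit{explicit} knowledge available to a limited agent. With several agents, one must also say what each agent takes the others to be aware of.

Kubono \cite{K} proposed the logic $\mathcal{ALPC}$ for this purpose. A \textit{chain} $\theta$ of agents carries a set $\Aw_\theta$ of atomic propositions. For instance, $\Aw_{(a,b)}$ is the awareness that $a$ ascribes to $b$. Two worlds are indistinguishable for $\theta$ if and only if they agree on $\Aw_\theta$, and explicit knowledge $E_\theta$ takes this relation into account. The main theorem \cite[Theorem 2]{K} states that, for a finite set of chains, every valid formula is derivable in a Hilbert system $\mathbf{ALPC}$. Kubono and Tojo \cite{KT} later axiomatized the valid formulas of a related logic $\mathcal{AIL}$, which has no chains but lets awareness depend on the world.

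This paper axiomatizes consequence from arbitrary sets of premises, and it allows unbounded nesting. There are two difficulties.

The first is the ``if'' in the definition of indistinguishability. The axioms of \cite{K} say that indistinguishable worlds agree on $\Aw_\theta$. They do not say that worlds which agree on $\Aw_\theta$ are indistinguishable. As a result, some valid formulas are not derivable. With infinitely many premises, the gap cannot be closed by adding axioms.

\begin{exa}
A ledger has entries $p_0,p_1,\dots$, and the only other atomic proposition is $q$, ``an audit is planned.'' An auditor $a$ explicitly knows every entry. She believes that the clerk $b$ is unaware of $q$. Then the clerk, as she imagines him, cannot distinguish any two worlds that she considers possible. So if he explicitly knows $p_0$, she explicitly knows that he does. No finite part of her knowledge of the ledger supports this conclusion.
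\end{exa}

We capture such reasoning by a \textit{separation rule}, which compares two worlds reached from the present one.

The second difficulty concerns common knowledge, whose formalization is proposed as future work in \cite[Section 5]{K}. From the viewpoint of $a$, it should consist of $E_{(a)}\varphi$, $E_{(a)}E_{(a,b)}\varphi$, $E_{(a)}E_{(a,b)}E_{(a,b,a)}\varphi$, and so on. Infinitely many states of awareness are involved, and the usual laws of common knowledge can fail. We show that all the states that matter to a formula can be moved to short chains.

Our results are as follows. Throughout, there are finitely many agents and at most countably many atoms.
\begin{itemize}
\item An infinitary system is sound and strongly complete for $\mathcal{ALPC}$ over any non-empty set of chains, and for its extension with common explicit knowledge over all chains (Theorem \ref{strong}). A variant is strongly complete for $\mathcal{AIL}$ (Corollary \ref{ail}).
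\item Finitary systems derive all valid formulas of $\mathcal{ALPC}$ and of the extension, and both logics have the finite model property (Theorems \ref{weak} and \ref{common}). The extension is decidable. Its system has one additional rule, which preserves validity.
\item For a non-empty finite set of chains, the original system is complete if and only if there are infinitely many atoms, no two distinct chains are comparable, and every agent ends some chain (Corollary \ref{original}).
\item With finitely many atoms, the finitary system is strongly complete for the original language (Corollary \ref{compact}). With infinitely many atoms, the separation rule cannot be dropped, and no calculus with countably many rule instances is sound and strongly complete with a countable bound on the heights of derivations (Theorem \ref{lower}).
\end{itemize}

\paragraph*{Overview}
Section 2 recalls $\mathcal{ALPC}$, adds common explicit knowledge, and formalizes the example. Section 3 presents the proof systems and proves the results above. Section 4 discusses related work and the origin of the techniques. Section 5 concludes.

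\section{Awareness Logic with Partitions and Chains}

\subsection{Language}
Let $\PP$ be a non-empty, finite or countably infinite set of atoms, and let $\GG$ be a non-empty finite set of agents. A \textit{chain} is a non-empty finite sequence of agents. We write $|\theta|$ for the length of $\theta$, and $\theta|n$ for its initial segment of length $\min(n,|\theta|)$. A chain is \textit{reduced} if no two adjacent members are equal. Its \textit{reduced form} is obtained by contracting repetitions. We write $\theta\preceq\theta'$ if the reduced form of $\theta$ is an initial segment of that of $\theta'$.

Given a non-empty set $\Theta$ of chains, an \textit{index} is an element $e$ of the disjoint union of $\GG$ and $\Theta$. We write $[i]$ for the implicit knowledge operator $I_i$, and $[\theta]$ for the operator $[\approx]_\theta$ of \cite{K}. We treat two languages.

The language $\LL$ is that of \cite{K}, except that $\Theta$ may be infinite:
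\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid[e]\varphi\mid C_\theta\varphi\mid A_\theta\varphi\mid E_\theta\varphi .
\]
In \cite{K}, an operator $A_{\theta'}$ or $E_{\theta'}$ may occur within the scope of $A_\theta$ or $E_\theta$ only if $\theta\preceq\theta'$. Our proofs for $\LL$ work with or without this restriction. Of $\preceq$, they use only that it is a preorder.

For the language $\LL^*$, the set $\Theta$ consists of all reduced chains. This represents all chains, since a chain and its reduced form have the same awareness set and the same last member. Nesting is unrestricted, and we add:
\begin{itemize}
\item $C_B\varphi$, for each non-empty finite set $B$ of indices;
\item $E^*_{\theta,G}\varphi$, for each non-empty $G\subseteq\GG$ and each $\theta$ that is in $\Theta$ or is the empty sequence.
\end{itemize}
The latter reads ``from the viewpoint $\theta$, $\varphi$ is common explicit knowledge in $G$.'' The empty sequence is the viewpoint of an outside observer.

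In both languages, we identify $C_\theta$ with $C_{\{\theta,i\}}$, where $i$ is the last member of $\theta$. A \textit{box} $\Box$ is an operator $[e]$ or $C_B$ of the language. For each $B$, we fix an enumeration $e_1,\dots,e_m$ that lists chains before agents, and let $[B]$ abbreviate $[e_1]\cdots[e_m]$. The set of atoms in $\varphi$ is $\At(\varphi)$. The other connectives, $\top$, and $\bot$ are the usual abbreviations. A statement that does not name its language applies to both.

\subsection{Semantics}
It is convenient to define the models of \cite{K} as a special case of a weaker notion.

\begin{df}
Let $Q\subseteq\PP$. A quasi-model over $Q$ consists of a non-empty set $W$, an equivalence relation $S_e$ on $W$ for each index $e$, a valuation $V:Q\to2^W$, and sets $\Aw_\theta\subseteq Q$ for $\theta\in\Theta$, such that:
\begin{itemize}
\item if $\theta\preceq\theta'$, then $\Aw_{\theta'}\subseteq\Aw_\theta$ and $S_\theta\subseteq S_{\theta'}$;
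\item worlds related by $S_\theta$ agree on every atom in $\Aw_\theta$.
\end{itemize}
A model is a quasi-model over $\PP$ in which each $\Aw_\theta$ is non-empty and $S_\theta$ is exactly the relation $\approx_\theta$ of agreement on $\Aw_\theta$.
\end{df}

Models are precisely the epistemic models with awareness of \cite{K}, with $S_i={\sim_i}$. A \textit{$B$-path} is a finite path, possibly of length $0$, whose steps lie in $\bigcup_{e\in B}S_e$. Let $\theta*i$ be the reduced form of $\theta$ followed by $i$.

\begin{df}
In a quasi-model $M$ over $Q$, formulas with atoms in $Q$ are evaluated by the usual clauses for atoms and connectives, and by:
\begin{align*}
M,w\vDash A_\theta\varphi&\text{ iff }\At(\varphi)\subseteq\Aw_\theta;\\
M,w\vDash[e]\varphi&\text{ iff }M,v\vDash\varphi\text{ whenever }(w,v)\in S_e;\\
M,w\vDash C_B\varphi&\text{ iff }M,v\vDash\varphi\text{ whenever a $B$-path leads from $w$ to $v$};\\
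M,w\vDash E_\theta\varphi&\text{ iff }M,w\vDash A_\theta\varphi\wedge C_\theta\varphi;\\
M,w\vDash E^*_{\theta,G}\varphi&\text{ iff }M,w\vDash E_{\tau_1}\cdots E_{\tau_m}\varphi\text{ for all }m\geq1\text{ and }i_1,\dots,i_m\in G,
\end{align*}
where $\tau_j=\theta*i_1*\dots*i_j$. We write $\Gamma\vDash\varphi$ if $\varphi$ holds at every world of every model at which all of $\Gamma$ holds, and $\vDash\varphi$ if this is so for empty $\Gamma$.
\end{df}

Since the relations are reflexive, the clause for $C_\theta$ agrees with the clause by $({\sim_i}\circ{\approx_\theta})^+$ in \cite{K}.

\subsection{Properties}
Let $\Delta_\theta$ consist of the formulas $A_\theta p\wedge p$ and $A_\theta p\wedge\neg p$ for $p\in\PP$, together with their negations. In every model,
\begin{equation}\label{delta}
w\approx_\theta v\quad\text{iff}\quad\text{every $\delta\in\Delta_\theta$ that is true at $w$ is true at $v$.}
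\end{equation}

Next we simplify the clause for $E^*$. Put
\[
Z(\theta,G)=\{\theta*i_1*\dots*i_m\mid m\geq1,\ i_1,\dots,i_m\in G\}.
\]

\begin{lemma}\label{normal}
In a quasi-model, $E^*_{\theta,G}\varphi$ holds at $w$ iff $A_\tau\varphi\wedge C_{G\cup\{\tau\}}\varphi$ holds at $w$ for every $\tau\in Z(\theta,G)$.
\end{lemma}
\begin{proof}
Awareness is independent of the world and decreases along $\tau_1,\dots,\tau_m$. So $E_{\tau_1}\cdots E_{\tau_m}\varphi$ is equivalent to $A_{\tau_m}\varphi\wedge C_{\tau_1}\cdots C_{\tau_m}\varphi$. Since $S_{\tau_j}\subseteq S_{\tau_m}$, every $\{\tau_j,i_j\}$-path is a $(G\cup\{\tau_m\})$-path. This gives the direction from right to left.

For the converse, let $\tau=\tau_m$. Then $A_\tau\varphi$ holds. Take a $(G\cup\{\tau\})$-path of length $l$ from $w$ to $v$. Extend $i_1,\dots,i_m$ by one agent for each step: by $i$ for an $S_i$-step, and by any member of $G$ for an $S_\tau$-step. The $j$-th step is then a $\{\tau_{m+j},i_{m+j}\}$-path. Since $C_{\tau_1}\cdots C_{\tau_{m+l}}\varphi$ holds at $w$, staying at $w$ for the first $m$ operators and then following the path shows that $\varphi$ holds at $v$.
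\end{proof}

Unlike ordinary common knowledge, $E^*$ need not be positively introspective. Let $G=\{a,b,c\}$ and $W=\{1,2,3,4\}$, and let each $\sim_i$ identify only $3$ and $4$. Put $V(p)=\{1,2,3\}$, $V(q)=\{1,2\}$, and $V(r)=\{2,3\}$. Let the awareness set be $\{p,q\}$ for chains starting with $(a,b)$, $\{p,r\}$ for chains starting with $(a,c)$, and $\{p,q,r\}$ otherwise. By Lemma \ref{normal}, $E^*_{(a),G}\,p$ is true at $1$ and false at $2$. As $1\approx_{(a,b)}2$, the formula $E^*_{(a),G}E^*_{(a),G}\,p$ is false at $1$.

When enough atoms are unused, a quasi-model can be turned into a model. Liu and Lorini \cite[Theorem 3]{LL} use spare atoms in a similar way.

\begin{lemma}\label{fresh}
If $\PP\setminus Q$ is infinite, then for every countable quasi-model over $Q$ there is a model with the same worlds in which each formula with atoms in $Q$ has the same truth set.
\end{lemma}
\begin{proof}
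For $\theta\in\Theta$ and each $S_\theta$-class $K$, choose distinct atoms $q_{\theta,K}\notin Q$ and make $q_{\theta,K}$ true exactly on $K$. Make all other atoms outside $Q$ false. Put
\[
\Aw'_\theta=\Aw_\theta\cup\{q_{\theta',K}\mid\theta\preceq\theta',\ K\text{ an $S_{\theta'}$-class}\}.
\]
These sets are non-empty, decrease along $\preceq$, and satisfy $\Aw'_\theta\cap Q=\Aw_\theta$. Two worlds agree on $\Aw'_\theta$ iff they agree on $\Aw_\theta$ and are $S_{\theta'}$-related for all $\theta'\succeq\theta$. This holds iff they are $S_\theta$-related. So we have a model with the same relations, and the claim follows by induction on formulas.
\end{proof}

\subsection{Formalization of the Example}
Let $\PP=\{q,p_0,p_1,\dots\}$ and $\theta=(a,b)$. The premises and conclusion of Example 1 are
\[
\Gamma=\{E_{(a)}p_k\mid k\in\mathbb{N}\}\cup\{\neg A_\theta q\},\qquad
\psi=E_\theta p_0\to E_{(a)}E_\theta p_0 .
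\]
Suppose that $\Gamma$ and $E_\theta p_0$ hold at $w$. Every world $v$ reached from $w$ by an $\{(a),a\}$-path satisfies all $p_k$. Hence $v\approx_\theta w$, and $E_\theta p_0$ holds at $v$. Since also $p_0\in\Aw_{(a)}$, we obtain $\Gamma\vDash\psi$.

Now omit one premise $E_{(a)}p_k$ with $k\geq1$. Take worlds $w,v,u$ whose sets of false atoms are $\emptyset$, $\{p_k\}$, and $\{p_0,p_k\}$. Let $\sim_a$ identify only $w,v$, let $\sim_b$ identify only $v,u$, and let all awareness sets be $\PP\setminus\{q\}$. The remaining premises hold at $w$, but $\psi$ does not. So no finite subset of $\Gamma$ implies $\psi$.

\section{Hilbert Systems for $\mathcal{ALPC}$}

Following Goldblatt \cite{G}, we allow rules to be applied inside modal contexts. A \textit{form} is given by
\[
\xi::=\sharp\mid\chi\to\xi\mid\Box\xi,
\]
where $\chi$ is a formula and $\Box$ is a box. The formula $\xi(\varphi)$ results from putting $\varphi$ for $\sharp$. The letters $\xi,\eta,\zeta$ range over forms.

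\begin{table}[ht]
\caption{Axioms and rules. CE and $\omega$E are present only for $\LL^*$.}
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|l|}
\hline
\multicolumn{2}{|c|}{Axiom schemata}\\\hline
TAUT & Propositional tautologies\\
AT & $A_\theta\varphi\leftrightarrow\bigwedge_{p\in\At(\varphi)}A_\theta p$\\
AI & $A_{\theta'}p\to A_\theta p$, for $\theta\preceq\theta'$\\
AN$[\approx]$ & $A_\theta p\wedge p\to[\theta]p$\\
KA, NKA & $A_\theta p\to\Box A_\theta p$,\quad $\neg A_\theta p\to\Box\neg A_\theta p$\\
K & $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$\\
T, 5 & $[e]\varphi\to\varphi$,\quad $\neg[e]\varphi\to[e]\neg[e]\varphi$\\
MIX & $C_B\varphi\to\varphi\wedge[B]C_B\varphi$\\
IND & $C_B(\varphi\to[B]\varphi)\to(\varphi\to C_B\varphi)$\\
KAC & $E_\theta\varphi\leftrightarrow A_\theta\varphi\wedge C_\theta\varphi$\\
MON & $[\theta']\varphi\to[\theta]\varphi$, for $\theta\preceq\theta'$\\
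CE & $E^*_{\theta,G}\varphi\to A_\tau\varphi\wedge C_{G\cup\{\tau\}}\varphi$, for $\tau\in Z(\theta,G)$\\
FIN & Only if $\PP$ is finite: $\bigwedge\Pi\to\gamma$, for each instance $\Pi/\gamma$ of NE or SEP\\\hline
\multicolumn{2}{|c|}{Inference rules}\\\hline
MP & From $\varphi$ and $\varphi\to\psi$ infer $\psi$\\
NEC & If $\vdash\varphi$, then $\vdash\Box\varphi$\\\hline
\multicolumn{2}{|c|}{Infinitary rule schemata $\Pi/\gamma$}\\\hline
NE & $\{\neg A_\theta p\mid p\in\PP\}\ /\ \bot$\\
$\omega$C & $\{[B]^m\varphi\mid m\geq0\}\ /\ C_B\varphi$\\
$\omega$E & $\{A_\tau\varphi\wedge C_{G\cup\{\tau\}}\varphi\mid\tau\in Z(\theta,G)\}\ /\ E^*_{\theta,G}\varphi$\\
SEP & $\{\eta(\neg\delta)\vee\zeta(\delta)\mid\delta\in\Delta_\theta\}\ /\ \eta(\neg[\theta]\varphi)\vee\zeta(\varphi)$\\\hline
\end{tabular}
\end{table}

\begin{df}
The finitary system $\Sp$ consists of the axioms in Table 1, MP, and NEC. We write $\vdash\varphi$ for its theorems, and $\Gamma\vdash\varphi$ if $\vdash\bigwedge\Gamma'\to\varphi$ for some finite $\Gamma'\subseteq\Gamma$.

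A set $T$ of formulas is closed under a rule schema if, for every instance $\Pi/\gamma$ and every form $\xi$, $\{\xi(\pi)\mid\pi\in\Pi\}\subseteq T$ implies $\xi(\gamma)\in T$. In the infinitary system $\Si$, we write $\Gamma\vdash_\infty\varphi$ if $\varphi$ belongs to the least set that contains $\Gamma$ and the theorems of $\Sp$ and is closed under MP, NE, $\omega$C, $\omega$E, and SEP.
\end{df}

Consistency always refers to $\vdash$. By K and NEC, provable equivalents may be replaced under connectives and boxes, and for finite $\Pi$,
\begin{equation}\label{forms}
\vdash\textstyle\bigwedge\Pi\to\gamma\quad\text{implies}\quad\vdash\bigwedge_{\pi\in\Pi}\xi(\pi)\to\xi(\gamma).
\end{equation}
Each $[e]$ is an $\mathbf{S5}$ modality, so the schema 4, $[e]\varphi\to[e][e]\varphi$, is derivable. By MIX and T,
\begin{equation}\label{mix}
\vdash C_B\varphi\to[e]C_B\varphi\qquad(e\in B).
\end{equation}

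To illustrate the separation rule SEP, take $\Gamma$ and $\psi$ from Section 2.4. By KAC, MIX, KA, and NKA, we have $\Gamma\vdash\neg\delta\vee C_{(a)}\delta$ for each $\delta\in\Delta_\theta$. SEP with $\eta=\sharp$ and $\zeta=C_{(a)}\sharp$ yields $[\theta]E_\theta p_0\to C_{(a)}E_\theta p_0$. Then $\psi$ follows by KAC, KA, AT, and \eqref{mix}.

\subsection{Soundness}

\begin{thm}\label{sound}
If $\Gamma\vdash_\infty\varphi$, then $\Gamma\vDash\varphi$. Without SEP and FIN, the system is also sound for quasi-models over $\PP$ with non-empty awareness sets.
\end{thm}
\begin{proof}
MIX and IND are the usual laws of a reflexive-transitive closure, and CE follows from Lemma \ref{normal}. The other axioms except FIN follow directly from Definitions 1 and 2. MP preserves truth, and NEC preserves truth at all worlds. NE, $\omega$C, and $\omega$E preserve truth at each world, by non-emptiness, the clause for $C_B$, and Lemma \ref{normal}, respectively.

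By induction on a form $\xi$, there is a relation $P_\xi$ on $W$ such that, for every $\alpha$, the formula $\xi(\alpha)$ holds at $w$ iff $\alpha$ holds at all $P_\xi$-successors of $w$. So a rule that preserves truth at each world also does so inside $\xi$.

Finally, let the conclusion of SEP fail at a world $w$ of a model. Then $[\theta]\varphi$ holds at some $P_\eta$-successor $u$ of $w$, and $\varphi$ fails at some $P_\zeta$-successor $v$. Thus $u\not\approx_\theta v$. By \eqref{delta}, some $\delta\in\Delta_\theta$ is true at $u$ and false at $v$, so the premise for $\delta$ fails at $w$. This proves that SEP is sound, and hence so is FIN.
\end{proof}

\subsection{Strong Completeness}
We need maximal consistent sets that differ on $\Delta_\theta$ whenever they differ on a formula $[\theta]\alpha$. This is a condition on pairs of sets, so we construct all the sets simultaneously, through finite approximations.

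\begin{df}
A diagram $D$ is a finite rooted tree whose edges are labelled by boxes and whose nodes $x$ are labelled by finite sets $\lambda(x)$ of formulas. If the edge to a child $y$ has label $\Box_y$, we call $y$ a $\Box_y$-child. Put
\[
F_x(D)=\bigwedge\lambda(x)\wedge\bigwedge_{y\text{ a child of }x}\neg\Box_y\neg F_y(D),
\]
and let $F(D)$ be this formula for the root. The diagram $D[x:\alpha]$ results from adding $\alpha$ to $\lambda(x)$.
\end{df}

Enlarging a label provably strengthens each $F_x(D)$.

\begin{lemma}\label{diagram}
Let $x,y$ be nodes of a diagram $D$, not necessarily distinct.
\begin{itemize}
\item[(1)] There is a form $\xi$ such that $\vdash\neg F(D[x:\neg\alpha])\leftrightarrow\xi(\alpha)$ for all $\alpha$.
\item[(2)] There are forms $\xi,\eta,\zeta$ such that $\vdash\neg F(D[x:\neg\alpha][y:\neg\beta])\leftrightarrow\xi(\eta(\alpha)\vee\zeta(\beta))$ for all $\alpha,\beta$.
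\end{itemize}
\end{lemma}
\begin{proof}
(1) We use induction on the depth of $x$. For the root, take $F(D)\to\sharp$. Otherwise $x$ lies in the subtree of a $\Box$-child of the root. If $\xi'$ works for that subtree, then $F(D[x:\neg\alpha])$ is equivalent to $F(D)\wedge\neg\Box\xi'(\alpha)$. Take $F(D)\to\Box\xi'$.

(2) Let $z$ be the last common node of the paths from the root to $x$ and to $y$, and put $D'=D[x:\neg\alpha][y:\neg\beta]$. Each addition either adds a conjunct to $F_z$ or strengthens the conjunct of one child, and they do not affect the same child. Hence
\[
\vdash F_z(D')\leftrightarrow F_z(D)\wedge F_z(D[x:\neg\alpha])\wedge F_z(D[y:\neg\beta]).
\]
Apply (1) to $x$ and to $y$ in the subtree at $z$, obtaining $\eta$ and $\zeta$. The right side is equivalent to $F_z(D)\wedge\neg(\eta(\alpha)\vee\zeta(\beta))$. By replacement, $F(D')$ is equivalent to $F(D[z:\neg(\eta(\alpha)\vee\zeta(\beta))])$. Now apply (1) to $z$.
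\end{proof}

\begin{lemma}\label{tree}
Let $\mathcal{R}$ be any set of the infinitary schemata. Let $T$ contain the theorems of $\Sp$ and be closed under MP and $\mathcal{R}$, and let $\varphi\notin T$. There are a countable rooted tree $W$ with edges labelled by boxes, and maximal consistent sets $\Gamma_x$ for $x\in W$, such that:
\begin{itemize}
\item[(a)] the set at the root includes $T\cup\{\neg\varphi\}$;
\item[(b)] $\Box\alpha\in\Gamma_x$ iff $\alpha\in\Gamma_y$ for all $\Box$-children $y$ of $x$;
\item[(c)] if $\Pi/\gamma$ is an instance of a schema in $\mathcal{R}$ and $\Pi\subseteq\Gamma_x$, then $\gamma\in\Gamma_x$;
\item[(d)] if $\mathrm{SEP}\in\mathcal{R}$, $[\theta]\alpha\in\Gamma_x$, and $\alpha\notin\Gamma_y$, then $\Gamma_x\setminus\Gamma_y$ contains a member of $\Delta_\theta$.
\end{itemize}
\end{lemma}
\begin{proof}
Call $D$ \textit{good} if $\neg F(D)\notin T$. The one-node diagram labelled $\{\neg\varphi\}$ is good. Each of the following tasks can be performed on a good diagram $D$ so that it stays good.
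\begin{itemize}
\item[1.] \textit{Given $x$ and $\alpha$, add $\alpha$ or $\neg\alpha$ to $\lambda(x)$.} Take $\xi$ from Lemma \ref{diagram}(1). If both choices fail, then $\xi(\neg\alpha),\xi(\alpha)\in T$. By \eqref{forms}, $\xi(\bot)\in T$. But $\xi(\bot)$ is equivalent to $\neg F(D)$.
\item[2.] \textit{If $\neg\Box\alpha\in\lambda(x)$, give $x$ a new $\Box$-child labelled $\{\neg\alpha\}$.} This leaves $F(D)$ unchanged up to provable equivalence.
\item[3.] \textit{If $\Pi/\gamma$ is an instance from $\mathcal{R}$ and $\neg\gamma\in\lambda(x)$, add $\neg\pi$ to $\lambda(x)$ for some $\pi\in\Pi$.} Since $D[x:\neg\gamma]=D$, Lemma \ref{diagram}(1) gives $\xi(\gamma)\notin T$. By closure, $\xi(\pi)\notin T$ for some $\pi\in\Pi$. So $D[x:\neg\pi]$ is good.
\item[4.] \textit{If $\mathrm{SEP}\in\mathcal{R}$, $[\theta]\alpha\in\lambda(x)$, and $\neg\alpha\in\lambda(y)$, add $\delta$ to $\lambda(x)$ and $\neg\delta$ to $\lambda(y)$ for some $\delta\in\Delta_\theta$.} Lemma \ref{diagram}(2) gives $\xi(\eta(\neg[\theta]\alpha)\vee\zeta(\alpha))\notin T$. By closure, $\xi(\eta(\neg\delta)\vee\zeta(\delta))\notin T$ for some $\delta$. So $D[x:\delta][y:\neg\delta]$ is good.
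\end{itemize}
Take the nodes from $\mathbb{N}$. The language and the set of rule instances are countable, so there are countably many tasks. List each of them infinitely often, and perform them in order, skipping a task when it does not apply. Let $W$ be the union of the trees, and let $\Gamma_x$ be the union of the labels of $x$.

In a good diagram every $F_x(D)$ is consistent, since $\vdash\neg F_x(D)$ would give $\vdash\neg F(D)$ by repeated use of NEC. So $\Gamma_x$ is consistent, and it is maximal by task 1. For $\alpha\in T$, the root of a good diagram cannot carry $\neg\alpha$, which gives (a). If $\Box\alpha\in\Gamma_x$ and $\neg\alpha\in\Gamma_y$ for a $\Box$-child $y$, then $F_x(D)$ is inconsistent at some stage. Together with task 2, this gives (b). Tasks 3 and 4 give (c) and (d).
\end{proof}

For such a tree, let $xR_ey$ mean that $\Gamma_x$ and $\Gamma_y$ contain the same formulas of the shape $[e]\alpha$. This is an equivalence relation. Put $V(p)=\{x\mid p\in\Gamma_x\}$ and $\Aw_\theta=\{p\mid A_\theta p\in\Gamma_x\}$. By KA, NKA, and (b), the set $\Aw_\theta$ does not depend on $x$.

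\begin{lemma}\label{relations}
These data form a quasi-model over $\PP$, and:
\begin{itemize}
\item[(1)] $[e]\alpha\in\Gamma_x$ iff $\alpha\in\Gamma_y$ for all $y$ with $xR_ey$;
\item[(2)] $A_\theta\alpha\in\Gamma_x$ iff $\At(\alpha)\subseteq\Aw_\theta$;
\item[(3)] if $\mathrm{NE},\mathrm{SEP}\in\mathcal{R}$, the quasi-model is a model.
\end{itemize}
\end{lemma}
\begin{proof}
In (1), the direction from left to right follows from T. By 4, 5, and (b), every $[e]$-child of $x$ is $R_e$-related to $x$, so (b) gives the converse. Item (2) follows from AT.

By AI, the awareness sets decrease along $\preceq$. For $\theta\preceq\theta'$, the schemata 4 and MON give $\vdash[\theta']\alpha\to[\theta][\theta']\alpha$. By (1) and symmetry, $R_\theta\subseteq R_{\theta'}$. Likewise, AN$[\approx]$, (1), and symmetry show that $R_\theta$-related nodes agree on $\Aw_\theta$. So we have a quasi-model.

For (3), each $\Aw_\theta$ is non-empty by (c) for NE. Suppose that $x$ and $y$ agree on $\Aw_\theta$. Then $\Gamma_x\cap\Delta_\theta=\Gamma_y\cap\Delta_\theta$. If $[\theta]\alpha\in\Gamma_x$, then $[\theta][\theta]\alpha\in\Gamma_x$, and (d) forces $[\theta]\alpha\in\Gamma_y$. The same holds with $x$ and $y$ exchanged. Thus $xR_\theta y$.
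\end{proof}

We can now prove the main theorem.

\begin{thm}\label{strong}
Let $\PP$ be finite or countably infinite. In $\LL$ over any non-empty set of chains, and in $\LL^*$, for every set $\Gamma$ and every formula $\varphi$,
\[
\Gamma\vDash\varphi\quad\text{iff}\quad\Gamma\vdash_\infty\varphi .
\]
If $\Gamma\nvDash\varphi$, there is a countable countermodel.
\end{thm}
\begin{proof}
By Theorem \ref{sound}, it suffices to find a countable countermodel when $\Gamma\nvdash_\infty\varphi$. Apply Lemma \ref{tree} to $T=\{\psi\mid\Gamma\vdash_\infty\psi\}$ with all the schemata. Lemma \ref{relations} yields a countable model $M$. We show by induction that $M,x\vDash\psi$ iff $\psi\in\Gamma_x$. Atoms and connectives are immediate.
\begin{itemize}
\item For $[e]\alpha$ and $A_\theta\alpha$, use Lemma \ref{relations}(1) and (2).
\item By MIX and (c) for $\omega$C, $C_B\alpha\in\Gamma_x$ iff $[B]^m\alpha\in\Gamma_x$ for all $m$. By Lemma \ref{relations}(1) and reflexivity, this holds iff $\alpha\in\Gamma_y$ for every $y$ reached from $x$ by a $B$-path. Apply the hypothesis for $\alpha$.
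\item The arguments for $A_\theta\alpha$ and $C_B\alpha$ use only the hypothesis for $\alpha$. So the case of $E_\theta\alpha$ follows by KAC. The case of $E^*_{\theta,G}\alpha$ follows by CE, (c) for $\omega$E, and Lemma \ref{normal}.
\end{itemize}
By (a), $\Gamma$ holds and $\varphi$ fails at the root.
\end{proof}

The construction also applies to world-dependent awareness. The logic $\mathcal{AIL}$ \cite[Section 3]{KT} has the unrestricted language $\LL$ with $\Theta=\{(i)\mid i\in\GG\}$, where $C_{(i)}$ is written $[\circ^+]_i$. Its models have functions $\Aw_i:W\to2^{\PP}$ that are constant on $\sim_i$-classes. Awareness is evaluated at the current world, and $w\approx_{(i)}v$ iff $\Aw_i(w)=\Aw_i(v)$ and $w,v$ agree on this set.

\begin{cor}\label{ail}
Delete KA, NKA, AN$[\approx]$, FIN, and NE from $\Si$, and add the axioms $A_{(i)}p\to I_iA_{(i)}p$ and $\delta\to[(i)]\delta$ for $\delta\in\Delta_{(i)}$. The resulting system is sound and strongly complete for $\mathcal{AIL}$.
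\end{cor}
\begin{proof}
Equivalence \eqref{delta} holds in the models of $\mathcal{AIL}$, so soundness follows as in Theorem \ref{sound}. Lemmas \ref{diagram}, \ref{tree}, and \ref{relations}(1) use none of the deleted principles. Define $R_e$ and $V$ as before, and put $\Aw_i(x)=\{p\mid A_{(i)}p\in\Gamma_x\}$. The first new axiom makes $\Aw_i$ constant on $R_i$-classes. By the second, $xR_{(i)}y$ implies $\Gamma_x\cap\Delta_{(i)}=\Gamma_y\cap\Delta_{(i)}$. The converse follows from (d), as in Lemma \ref{relations}(3). So $R_{(i)}$ is $\approx_{(i)}$. The induction of Theorem \ref{strong} now applies, with AT for the awareness operators.
\end{proof}

\subsection{Finitary Completeness}
For a single formula, the infinitary rules can be removed. We begin with formulas without $E^*$. Given $\varphi$, put $Q=\At(\varphi)$ if $\PP$ is infinite, and $Q=\PP$ if $\PP$ is finite.

\begin{thm}\label{weak}
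Let $\varphi$ be a formula of $\LL$, or a formula of $\LL^*$ without $E^*$. Then $\vDash\varphi$ iff $\vdash\varphi$. If $\varphi$ is not valid, it fails in a model with finitely many worlds.
\end{thm}
\begin{proof}
Suppose that $\nvdash\varphi$, and let $T$ be the set of theorems of $\Sp$. Take $\mathcal{R}=\emptyset$ if $\PP$ is infinite. Otherwise take $\mathcal{R}=\{\mathrm{NE},\mathrm{SEP}\}$; then $T$ is closed under $\mathcal{R}$ by FIN and \eqref{forms}. Apply Lemmas \ref{tree} and \ref{relations}.

Let $\Phi$ be the finite set consisting of $Q$, the subformulas of $\varphi$, and $C_\theta\alpha$ for each subformula $E_\theta\alpha$. Put $\bar x=\Gamma_x\cap\Phi$. On the set of all $\bar x$, let $S_e$ be the transitive closure of $\{(\bar x,\bar y)\mid xR_ey\}$. Make $p\in Q$ true at $\bar x$ iff $p\in\bar x$, and use the awareness sets $\Aw_\theta\cap Q$. This is a quasi-model over $Q$ with at most $2^{|\Phi|}$ worlds. If $\PP$ is finite, it is a model by Lemma \ref{relations}(3).

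We show by induction that $\psi\in\Phi$ holds at $\bar x$ iff $\psi\in\Gamma_x$. Atoms and connectives are immediate, and $A_\theta\alpha$ is covered by Lemma \ref{relations}(2). By KAC, $E_\theta\alpha$ reduces to $A_\theta\alpha$ and $C_\theta\alpha$.
\begin{itemize}
\item Membership of $[e]\alpha\in\Phi$ is preserved along $R_e$, and hence along $S_e$. So, by T and the hypothesis, $[e]\alpha\in\Gamma_x$ implies that $[e]\alpha$ holds at $\bar x$. The converse follows from Lemma \ref{relations}(1).
\item By \eqref{mix}, membership of $C_B\alpha\in\Phi$ is preserved along $S_e$ for $e\in B$. So, by MIX and the hypothesis, $C_B\alpha\in\Gamma_x$ implies that $C_B\alpha$ holds at $\bar x$.

Conversely, suppose that $C_B\alpha$ holds at $\bar x$. Let $X$ be the set of worlds reached from $\bar x$ by $B$-paths, and put
\[
\chi=\bigvee_{t\in X}\Bigl(\bigwedge t\wedge\bigwedge_{\beta\in\Phi\setminus t}\neg\beta\Bigr).
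\]
Then $\chi\in\Gamma_y$ iff $\bar y\in X$. Every $\Gamma_y$ contains $\chi\to[B]\chi$ by Lemma \ref{relations}(1), and contains $\chi\to\alpha$ by the hypothesis. By (b), $\Gamma_x$ contains $C_B(\chi\to[B]\chi)$ and $C_B(\chi\to\alpha)$. It also contains $\chi$, so IND and K give $C_B\alpha\in\Gamma_x$.
\end{itemize}
Thus $\varphi$ fails at the image of the root. If $\PP$ is infinite, Lemma \ref{fresh} turns the quasi-model into a finite countermodel. With Theorem \ref{sound}, both claims follow.
\end{proof}

\begin{cor}\label{compact}
If $\PP$ is finite, then in $\LL$ we have $\Gamma\vDash\varphi$ iff $\Gamma\vdash\varphi$.
\end{cor}
\begin{proof}
Let $B=\{\theta,i\}$ and $K=2^{|\PP|}$. In a model, take a shortest sequence $w_0,\dots,w_m$ between two given worlds in which each move is a $\approx_\theta$-step followed by a $\sim_i$-step. If $w_j\approx_\theta w_l$ with $j<l<m$, one move leads from $w_j$ to $w_{l+1}$, contradicting minimality. There are at most $K$ classes of $\approx_\theta$, so $m\leq K$. Hence $[B]^K\alpha\to C_B\alpha$ is valid, and it is provable by Theorem \ref{weak}. By this, FIN, and \eqref{forms}, the set $\{\psi\mid\Gamma\vdash\psi\}$ is closed under $\omega$C, NE, and SEP. Apply Theorem \ref{strong}.
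\end{proof}

We now determine the range in which \cite[Theorem 2]{K} holds. The system $\mathbf{ALPC}$ of \cite[Table 1]{K} differs from $\Sp$ on $\LL$ as follows. It lacks MON and FIN, and it has KA and NKA only for the boxes $C_{\theta'}$. It replaces AT by seven schemata, one for each connective or operator, which together are equivalent to AT. It states AI, KA, and NKA for arbitrary formulas, which makes no difference given AT. We read its AI with the side condition on $\preceq$ that soundness requires.

\begin{cor}\label{original}
Let $\Theta$ be non-empty and finite. The system $\mathbf{ALPC}$ derives all valid formulas of $\LL$ iff (i) $\PP$ is infinite, (ii) no two distinct chains in $\Theta$ are $\preceq$-comparable, and (iii) every agent is the last member of a chain in $\Theta$.
\end{cor}
\begin{proof}
Assume (i)--(iii). Then FIN is absent and MON is trivial. Every index belongs to a set $\{\theta',i\}$ with $i$ the last member of $\theta'$. So KA and NKA for all boxes follow from their instances for $C_{\theta'}$, by \eqref{mix} and MIX. Hence $\mathbf{ALPC}$ includes $\Sp$, and Theorem \ref{weak} applies.

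For the converse, consider structures on $\{u,v\}$ in which each $[e]$ is interpreted by an arbitrary equivalence relation and awareness sets may depend on the world. All axioms of $\mathbf{ALPC}$ hold in them, except possibly AI, AN$[\approx]$, KA, and NKA. Its rules preserve truth at all worlds.

If all awareness sets are empty, these four axioms hold too. If (i) fails, such a structure refutes the valid formula $\bigvee_{p\in\PP}A_\theta p$. If (ii) fails, take distinct $\theta\preceq\theta'$. Keep awareness empty, interpret $[\theta]$ by the total relation and $[\theta']$ by the identity, and make $p$ true only at $u$. This refutes the valid formula $[\theta']p\to[\theta]p$.

If (iii) fails for an agent $j$, interpret $I_j$ by the total relation and every other $[e]$ by the identity. Let all awareness sets be $\PP$ at $u$ and empty at $v$. Each $C_\theta$ is then interpreted by the identity, so the four axioms hold. The valid formula $A_\theta p\to I_jA_\theta p$ fails at $u$.
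\end{proof}

In particular, $\mathbf{ALPC}$ is incomplete whenever $\Theta$ contains both $(a)$ and $(a,b)$, as it does in the running example of \cite{K}.

\subsection{Finitary Completeness with Common Explicit Knowledge}
Fix $\varphi\in\LL^*$, with $Q$ as above. Let $n$ be the least positive integer exceeding the lengths of all chains in $\varphi$. Let $k$ be the number of subformulas of $\varphi$ if $\PP$ is infinite, and let $k=|\PP|$ otherwise. Put
\[
N=n+|\GG|+k .
\]

\begin{df}
The truncation $\varphi^\circ$ results from $\varphi$ by replacing, from the inside out, each $E^*_{\theta,G}\alpha$ by
\[
\bigwedge\{A_\tau\alpha\wedge C_{G\cup\{\tau\}}\alpha\mid\tau\in Z(\theta,G),\ |\tau|\leq N\}.
\]
The rule TR is: if $\varphi^\circ$ is a theorem, then so is $\varphi$. A quasi-model is stable if $\tau$ and $\tau|N$ have the same awareness set and the same relation, for every $\tau$.
\end{df}

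These conjunctions are finite and non-empty, so the replacements do not change sets of atoms. We use the following fact repeatedly. If $|\theta|<n=|\rho|$ and the concatenation $\rho\sigma$ is reduced, then
\begin{equation}\label{cone}
\rho\sigma\in Z(\theta,G)\quad\text{iff}\quad\rho\in Z(\theta,G)\text{ and all members of $\sigma$ lie in $G$.}
\end{equation}
In particular, $\tau\in Z(\theta,G)$ implies $\tau|N\in Z(\theta,G)$. By Lemma \ref{normal}, $\varphi$ and $\varphi^\circ$ are therefore equivalent in stable quasi-models. Our task is to make a countermodel to $\varphi$ stable. We first compress the information carried by long chains, and then store it on short ones.

Fix a model $M$, and write $\|\alpha\|$ for truth sets in $M$. A \textit{view} is a pair $f=(\Bw,S)$, where $\Bw\subseteq Q$ and $S$ is an equivalence relation on $W$ whose related worlds agree on $\Bw$. Write $(\Bw,S)\leq(\Bw',S')$ if $\Bw'\subseteq\Bw$ and $S\subseteq S'$. Each chain $\tau$ has the view $f_\tau=(\Aw_\tau\cap Q,\approx_\tau)$.

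In this subsection, $\varepsilon=E^*_{\theta,G}\alpha$ ranges over the subformulas of $\varphi$ of this shape. For $f=(\Bw,S)$, let $\varepsilon[f]$ be the set of worlds $w$ such that $\At(\alpha)\subseteq\Bw$ and every path from $w$ with steps in $S\cup\bigcup_{i\in G}{\sim_i}$ ends in $\|\alpha\|$. This set decreases as $f$ increases. By Lemma \ref{normal},
\[
\|\varepsilon\|=\bigcap_{\tau\in Z(\theta,G)}\varepsilon[f_\tau].
\]

A \textit{sector} is a pair $(\rho,H)$, where $\rho\in\Theta$ has length $n$, and $H\subseteq\GG$ has at least two elements and contains the last member of $\rho$. We call $\varepsilon$ \textit{relevant} to it if $\rho\in Z(\theta,G)$ and $H\subseteq G$. In that case $Z(\rho,H)\subseteq Z(\theta,G)$ by \eqref{cone}.

\begin{lemma}\label{compress}
For each sector $(\rho,H)$, there is a non-empty set $\FF_{\rho,H}$ of at most $(|H|-1)^k$ views, all $\geq f_\rho$, such that for every relevant $\varepsilon=E^*_{\theta,G}\alpha$,
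\[
\bigcap_{\tau\in Z(\rho,H)}\varepsilon[f_\tau]\ \subseteq\bigcap_{f\in\FF_{\rho,H}}\varepsilon[f],
\]
with equality if $G=H$. If $\PP$ is finite, each of these views has the shape $f_\tau$.
\end{lemma}
\begin{proof}
Let $\tau$ range over $Z(\rho,H)$, and denote the left side by $Y_\varepsilon$. If $|H|=2$, then $Z(\rho,H)$ is linearly ordered, because the two agents must alternate.

\textit{Case 1: $\PP$ is finite.} There are at most $2^k$ distinct views $f_\tau$. Take the maximal ones. There is only one if $|H|=2$. Equality holds because each $f_\tau$ lies below a maximal one.

\textit{Case 2: $\PP$ is infinite and $|H|=2$.} Take the single view $(\bigcap_\tau\Aw_\tau\cap Q,\ \bigcup_\tau{\approx_\tau})$. The union is increasing. So it is an equivalence relation, and any finitely many of its steps lie in one $\approx_\tau$. This gives equality.

\textit{Case 3: $\PP$ is infinite and $|H|\geq3$.} Define the \textit{profile} of $\tau$ at a world $u$ by
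\[
\pi(\tau,u)=(\Aw_\tau\cap Q)\cup\{\varepsilon\mid\varepsilon\text{ is relevant and }u\in\varepsilon[f_\tau]\}.
\]
Profiles are sets of subformulas of $\varphi$, so there are at most $2^k\leq(|H|-1)^k$ of them. The profile $\pi(\tau,u)$ is unchanged when $u$ moves along $\approx_\tau$, or along $\sim_i$ with $i\in H$. For each profile $\pi$ that occurs, put
\[
L_\pi=\{(u,v)\mid u\approx_\tau v\text{ and }\pi(\tau,u)=\pi\text{ for some }\tau\},\qquad
h_\pi=(\pi\cap Q,\ ({\approx_\rho}\cup L_\pi)^+).
\]
The relation $L_\pi$ is symmetric, and worlds related by it agree on $\pi\cap Q$. Also, $\pi\cap Q\subseteq\Aw_\rho$. So $h_\pi$ is a view and $h_\pi\geq f_\rho$. Let $\FF_{\rho,H}$ consist of these views.

We show that $Y_\varepsilon\subseteq\varepsilon[h_\pi]$. We may assume that $Y_\varepsilon\neq\emptyset$, so that $\At(\alpha)\subseteq\pi\cap Q$. Put $Y'_\varepsilon=\bigcup_\tau\varepsilon[f_\tau]$. Then $Y_\varepsilon\subseteq Y'_\varepsilon\subseteq\|\alpha\|$. Both $Y_\varepsilon$ and $Y'_\varepsilon$ are closed under $\approx_\rho$ and under $\sim_i$ for $i\in G$, since each $\varepsilon[f_\tau]$ is. If $\varepsilon\notin\pi$, then no $L_\pi$-step starts in $Y_\varepsilon$. If $\varepsilon\in\pi$, then every $L_\pi$-step ends in $Y'_\varepsilon$. In either case, one of the two sets is closed under all the steps that define $\varepsilon[h_\pi]$. The inclusion follows.

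Finally, let $G=H$ and $w\notin\varepsilon[f_\tau]$, and put $\pi=\pi(\tau,w)$. If $\At(\alpha)\not\subseteq\Aw_\tau$, then $\varepsilon[h_\pi]$ is empty. Otherwise an $(H\cup\{\tau\})$-path leads from $w$ out of $\|\alpha\|$. The profile of $\tau$ is $\pi$ all along this path, so its $\approx_\tau$-steps lie in $L_\pi$. In both cases $w\notin\varepsilon[h_\pi]$, which proves equality.
\end{proof}

\begin{lemma}\label{truncate}
$\vDash\varphi$ iff $\vDash\varphi^\circ$.
\end{lemma}
\begin{proof}
If $\varphi^\circ$ fails in a model, replace each $\Aw_\tau$ by $\Aw_{\tau|N}$. The result is a stable model. The formula $\varphi^\circ$ still fails there, and hence so does $\varphi$.

Conversely, let $\varphi$ fail in $M$. By Theorem \ref{strong}, we may take $M$ countable. For a sector $(\rho,H)$, let $a$ be the last member of $\rho$, and fix an enumeration $b_1,\dots,b_r$ of $H\setminus\{a\}$. The \textit{addresses} of the sector are the reduced chains
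\[
\rho\,b_1\cdots b_r\,a\,\sigma\qquad(\sigma\in H^k).
\]
There are $r^k$ of them, and their length $n+|H|+k$ is at most $N$. An address determines $H$ by the members between $\rho$ and the next occurrence of $a$. So distinct sectors have distinct addresses, and no address is a proper initial segment of another. Map the addresses of each sector onto $\FF_{\rho,H}$. Define
\[
g_\tau=\begin{cases}
\text{the view assigned to }\mu&\text{if $\mu\preceq\tau$ for an address $\mu$},\\
f_{\tau|n}&\text{otherwise.}
\end{cases}
\]
All views in $\FF_{\rho,H}$ are $\geq f_\rho$, so $\tau\preceq\tau'$ implies $g_\tau\leq g_{\tau'}$. Also, $g_\tau=g_{\tau|N}$. Together with $W$, the relations $\sim_i$, and the valuation on $Q$, the views $g_\tau$ therefore form a stable quasi-model $M'$.

We claim that for each $\varepsilon=E^*_{\theta,G}\alpha$, with $Z=Z(\theta,G)$,
\begin{equation}\label{same}
\|\varepsilon\|=\bigcap_{\tau\in Z}\varepsilon[g_\tau].
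\end{equation}
\begin{itemize}
\item For $\subseteq$, let $\tau\in Z$. If $\tau$ extends no address, then $g_\tau=f_{\tau|n}$ and $\tau|n\in Z$, so $\|\varepsilon\|\subseteq\varepsilon[g_\tau]$. If $\tau$ extends an address of $(\rho,H)$, then every member of $H$ occurs in $\tau$ after $\rho$. By \eqref{cone}, $\varepsilon$ is relevant to $(\rho,H)$, and Lemma \ref{compress} gives $\|\varepsilon\|\subseteq\varepsilon[g_\tau]$.
\item For $\supseteq$, we show that the right side is included in $\varepsilon[f_\tau]$ for each $\tau\in Z$. If $|\tau|\leq n$, then $g_\tau=f_\tau$. Otherwise put $\rho=\tau|n$. By \eqref{cone}, $(\rho,G)$ is a sector, $\varepsilon$ is relevant to it, $\tau\in Z(\rho,G)$, and all its addresses lie in $Z$. The equality in Lemma \ref{compress} gives the inclusion.
\end{itemize}

By induction, each subformula of $\varphi$ has the same truth set in $M'$ as in $M$. The case of $E^*$ is \eqref{same} with Lemma \ref{normal}. The other operators mention only chains shorter than $n$, whose views are unchanged. So $\varphi$ fails in $M'$, and by stability so does $\varphi^\circ$. If $\PP$ is finite, each $g_\tau$ is the view of a chain in $M$, so $M'$ is a model. If $\PP$ is infinite, apply Lemma \ref{fresh}.
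\end{proof}

\begin{thm}\label{common}
The theorems of the finitary system $\Sp+\mathrm{TR}$ are exactly the valid formulas of $\LL^*$. Every non-valid formula of $\LL^*$ fails in a model with finitely many worlds, and validity in $\LL^*$ is decidable.
\end{thm}
\begin{proof}
TR preserves validity by Lemma \ref{truncate}. If $\vDash\varphi$, then $\vDash\varphi^\circ$ by the same lemma. Theorem \ref{weak} gives $\vdash\varphi^\circ$, and TR yields $\varphi$.

If $\nvDash\varphi$, then $\varphi^\circ$ has a finite countermodel by Lemma \ref{truncate} and Theorem \ref{weak}. Giving each $\tau$ the data of $\tau|N$ makes it a countermodel to $\varphi$. The same operation applies to the quasi-model in the proof of Theorem \ref{weak}, with $\Phi$ computed from $\varphi^\circ$. By this and Lemma \ref{fresh}, $\nvDash\varphi$ iff $\varphi^\circ$ fails in a stable quasi-model over $Q$ with at most $2^{|\Phi|}$ worlds, required to be a model when $\PP$ is finite. Such a structure is determined by its data for the chains of length at most $N$. So only finitely many finite objects have to be checked.
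\end{proof}

\subsection{Necessity of the Infinitary Rules}
By Corollary \ref{compact}, infinitary rules are dispensable for $\LL$ when $\PP$ is finite. We now treat infinite $\PP$. Here a \textit{tree} is a non-empty set $U\subseteq\mathbb{N}^{<\omega}$ closed under initial segments. It is \textit{well-founded} if it has no infinite branch. We use two classical facts: well-foundedness of computable trees is $\Pi^1_1$-complete \cite[Chapter 16]{R}, and the set of well-founded trees is not Borel \cite[Section 27]{Ke}.

\begin{thm}\label{lower}
Let $\PP$ be infinite.
\begin{itemize}
\item[(1)] Deciding whether $\Gamma\vDash\bot$ for decidable sets $\Gamma$ is $\Pi^1_1$-hard. This holds for formulas of modal depth at most one whose only operators are $A_\theta$, $[\theta]$, and $I_i$, for one chain and one agent.
\item[(2)] Without SEP, $\Si$ is not strongly complete, even for such premises.
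\item[(3)] Let a calculus consist of countably many rule instances $\Pi/\gamma$, with axioms counted as rules without premises. If it is sound and strongly complete, then no countable ordinal bounds the heights of the derivations it needs.
\end{itemize}
\end{thm}
\begin{proof}
Let $J$ be the countable set of infinite binary sequences with finitely many $1$s. Enumerate $\PP$ effectively as the atoms $p_m$ for $m\in\mathbb{N}$ and $r_s$ for $s\in J$. Write $p^1$ for $p$ and $p^0$ for $\neg p$. For a tree $U$, let $\Gamma_U$ consist of:
\begin{itemize}
\item $A_\theta p_m$ and $\neg A_\theta r_s$, for all $m$ and $s$;
\item $\neg I_i\neg r_s$, $\ I_i(r_s\to p_m^{s(m)})$, and $[\theta]\neg r_s$, for all $m$ and $s$;
\item $\neg\bigwedge_{m<|t|}p_m^{t(m)}$, for each binary word $t=0^{n_1}1\cdots0^{n_j}1$ with $(n_1,\dots,n_j)\notin U$.
\end{itemize}
We claim that $\Gamma_U$ is satisfiable iff $U$ has an infinite branch.

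Let $\Gamma_U$ hold at $w$, and let $x$ be the sequence of truth values of the $p_m$ at $w$. The first group says that $\Aw_\theta=\{p_m\mid m\in\mathbb{N}\}$. If $x\in J$, the second group gives a world that satisfies $r_x$ and agrees with $w$ on $\Aw_\theta$. This contradicts $[\theta]\neg r_x$. So $x=0^{n_1}10^{n_2}1\cdots$, and the third group says that $(n_1,n_2,\dots)$ is a branch of $U$.

Conversely, let $x$ code a branch in this way. Take the worlds $J\cup\{w\}$ with $w\notin J$. Evaluate the $p_m$ by $x$ at $w$, and by $s$ at $s\in J$. Make $r_s$ true only at $s$. Let every agent's relation be total and every awareness set be $\{p_m\mid m\in\mathbb{N}\}$. Then $\Gamma_U$ holds at $w$. This proves the claim, and (1) follows because $\Gamma_U$ is uniformly computable from $U$.

For (2), repeat the last construction with $x=000\cdots$, but take the identity as $S_{\theta'}$ for every chain $\theta'$. This is a quasi-model with non-empty awareness sets, and it satisfies every $\Gamma_U$ at $w$. By Theorem \ref{sound}, $\bot$ is not derivable from $\Gamma_U$ without SEP, even when $U$ is well-founded.

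For (3), let $X_{\beta,\psi}$ be the set of trees $U$ such that $\psi$ has a derivation from $\Gamma_U$ of height at most $\beta$. Then
\[
X_{\beta,\psi}=\{U\mid\psi\in\Gamma_U\}\ \cup\ \bigcup_{\Pi/\psi}\ \bigcap_{\pi\in\Pi}\ \bigcup_{\beta'<\beta}X_{\beta',\pi}.
\]
The first set is clopen. By induction, $X_{\beta,\psi}$ is Borel for every countable $\beta$. If a countable $\beta$ were a bound, $X_{\beta,\bot}$ would be the set of well-founded trees, which is not Borel.
\end{proof}

\section{Related Work}
The closest work is \cite{K}, from which we take the language $\LL$, the models, and most of the finitary axioms. It builds on the logic of Kubono, Racharak, and Tojo \cite{KRT}. An instance of MON is listed as valid in \cite[Section 2.3]{K}, but it is not among the axioms there. Kubono and Tojo \cite{KT} study the expressive power of $\mathcal{AIL}$ and give a Hilbert system for its valid formulas. Corollary \ref{ail} treats consequence from arbitrary premises in the same semantics.

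Strong completeness through infinitary rules is an established method. Rules inside modal contexts come from Goldblatt \cite{G}; see also Segerberg \cite{S}. Renardel de Lavalette, Kooi, and Verbrugge \cite{RKV} treat propositional dynamic logic and ordinary common knowledge, and $\omega$C and $\omega$E are rules of that kind. By Theorem \ref{lower}(2), they do not suffice here. The proof of Lemma \ref{tree} follows the pattern of the classical omitting types theorem, with SEP used to omit a type of pairs of worlds. Describing a finite tree by one modal formula is familiar from step-by-step completeness proofs \cite[Chapter 4]{BRV}. The use of IND in Theorem \ref{weak} is the standard argument for transitive closure \cite{KP}.

Modalities for agreement on a fixed finite set of atoms were studied by Grossi, Lorini, and Schwarzentruber \cite{GLS}. In a logic of classifiers, Liu and Lorini \cite{LL} separate finite from infinite vocabularies, and handle the latter by quasi-models and spare atoms. Lemma \ref{fresh} adapts this device. It is unavailable when the premises use all the atoms, which is where SEP is needed.

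Halpern and Shore \cite{HS} axiomatize common knowledge for infinite groups of agents. Our operator $E^*$ also involves infinitely many relations. Here, however, the relations are ordered by inclusion and are composed only along increasing chains, so the resulting relation need not be transitive.

\section{Conclusion}
We have axiomatized the full consequence relation of $\mathcal{ALPC}$, for countable vocabularies and arbitrary non-empty sets of chains, and extended the result to common explicit knowledge and to $\mathcal{AIL}$. For the valid formulas of $\mathcal{ALPC}$, we repaired the original finitary system and determined exactly when the repair is needed. Truncating chains extends finitary completeness to common explicit knowledge and gives decidability.

Two questions remain. The rule TR depends on a bound computed from its conclusion, and we do not know whether it can be replaced by a natural list of axiom schemata. We have also considered only static awareness. Actions that change awareness change the relations $\approx_\theta$ as well, and an axiomatization for them would have to account for this.

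\end{document}
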